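# A short proof of learning rates for distributed least squares with flexible Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhou showed that divide-and-conquer regularized least squares, with a Gaussian kernel of shrinking width, learns Sobolev functions at an almost minimax rate. We give a short, elementary proof of this theorem. It uses no matrix concentration inequality, eigenfunction expansion, entropy number or interpolation space. The probabilistic step is a second moment computation for one pass of stochastic gradient descent, and the analytic step is Taylor's formula. The proof covers every smoothness index $\alpha>0$ and allows more local machines. It also yields their rates under an eigenfunction condition and with unlabeled data. The original proof tacitly uses a regularity property of the input space. We state this property and show that it cannot be omitted.

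**Keywords:** Distributed learning; Flexible Gaussian kernels; Sobolev space; Leverage function; Semi-supervised learning

## 1. Introduction

A simple way to run a kernel method on a large sample is to split the sample, solve a small problem on each part, and average the solutions. For least squares with a fixed kernel, averaging preserves optimal rates when the parts are not too small [11,12,13,23]. A fixed Gaussian kernel, however, approximates Sobolev functions very slowly [18], so its width should decrease with the sample size. For a single machine, this leads to almost optimal rates [5]. The corresponding theorem for distributed learning is due to Hu and Zhou [10].

Let $\mathcal X\subset\mathbb R^d$ be compact and let $\rho$ be a Borel probability measure on $\mathcal X\times\mathbb R$. For $\sigma>0$, let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be the reproducing kernel Hilbert space of
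$$K_\sigma(x,u)=\exp\{-|x-u|^2/\sigma^2\}.$$
A sample $D$ of $N=mn$ independent draws from $\rho$ is divided into subsets $D_1,\dots,D_m$ of size $n$. For $\lambda>0$, the local and global estimators are
$$f_{D_l}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1{|D_l|}\sum_{(x,y)\in D_l}(f(x)-y)^2+\lambda\|f\|_\sigma^2\Big\},\qquad \bar f_D=\frac1m\sum_{l=1}^m f_{D_l}.\tag{1}$$
We regard $\mathcal H_\sigma$ as a space of functions on $\mathbb R^d$. This does not affect (1), because each minimizer is a combination of the kernel functions at the sample points.

The analysis in [10] builds on the matrix method of [23]. It truncates an eigenfunction expansion and applies the matrix Bernstein inequality [21] to the leading block. Eigenvalues are then controlled through entropy numbers, and eigenfunctions through Besov interpolation. Operator methods avoid the truncation, but still rely on concentration inequalities for the empirical covariance operator [6,11,17]. The leave-one-out arguments of Mourtada and Rosasco [14] and Sun and Wu [20] need no such inequality. Their bounds contain powers of $1+1/(n\lambda)$, however. This equals $1+m$ for the choice $\lambda=1/N$ made in [10], so those bounds do not give the theorem.

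Our aim is a proof that is both elementary and valid for this small $\lambda$. The theorem tolerates logarithmic losses, so it is enough to show that the regularized empirical norm dominates its population version up to a factor $\log N$. To see this, run stochastic gradient descent once through the sample values of a function $f$. The output cannot be large if the regularized empirical norm of $f$ is small. With high probability the output is also close to $f$, for all $f$ at once. Both facts follow from the inequality $M^2\le M$ for an operator $0\le M\le I$.

Section 2 states the results and compares them with earlier work. The proof of the main theorem consists of Section 3, Subsection 4.1 and a short lemma on polynomials in Appendix A. Beyond basic analysis and probability, it quotes only the Fourier description of $\mathcal H_\sigma$. Subsection 4.2 and Section 5 treat the two extensions, and Appendix B gives the example concerning the input space.

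## 2. Main results

Write $\rho_{\mathcal X}$ for the marginal distribution of $x$, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$, and $f_\rho(x)=\mathbb E[y|x]$ for the regression function. As in [10], we assume throughout that
$$\mathbb E[y^2|x]\le B^2,\qquad x\in\mathcal X.\tag{2}$$
In particular $|f_\rho|\le B$. We denote by $U(x,h)$ the closed ball with center $x$ and radius $h$, and by $|E|$ the Lebesgue measure of $E\subset\mathbb R^d$. The Sobolev space $H^\alpha(\mathbb R^d)$ consists of the functions $F\in L^2(\mathbb R^d)$ with $\int(1+|\omega|^2)^\alpha|\hat F(\omega)|^2d\omega<\infty$. The positive constants $C$ and $c$ may change from line to line. They never depend on the sample sizes, $m$, $\sigma$ or $\lambda$.

### 2.1. Almost optimal rates for supervised learning

The set $\mathcal X$ satisfies the *measure density condition* if, for some $c_0>0$,
$$|\mathcal X\cap U(x,h)|\ge c_0h^d\qquad\text{for almost every }x\in\mathcal X\text{ and all }0<h\le1.\tag{3}$$
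This holds for convex bodies, Lipschitz domains and all domains with an interior cone condition.

**Theorem 1.** *Let $\mathcal X$ satisfy (3), and let $\rho_{\mathcal X}$ have a density on $\mathcal X$ lying between two positive constants. Let $f_\rho$ have an extension in $H^\alpha(\mathbb R^d)$, where $\alpha>0$. Fix $\xi>0$, and take $\sigma=N^{-\frac1{2\alpha+d}}$ and $\lambda=N^{-1}$. If $m\le N^{\frac{2\alpha}{2\alpha+d}-\xi}$, then*
$$\mathbb E\big[\|\bar f_D-f_\rho\|_\rho^2\big]\le CN^{-\frac{2\alpha}{2\alpha+d}+\xi}.\tag{4}$$

Theorem 1 of [10] gives (4), with the same $\sigma$ and $\lambda$, in the smaller range $\alpha>d$ and $m\le N^{\frac{\alpha-d}{2\alpha+d}-\xi}$.

**Remark 1.** Condition (3) is not printed in [10], but it holds for every set to which the proof given there applies. The proof of [10, Lemma 3] uses Sobolev interpolation and embedding theorems on $\mathcal X$ to obtain
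$$\|f\|_\infty\le C\|f\|_{W_2^r(\mathcal X)}^{d/(2r)}\,\|f\|_\rho^{1-d/(2r)},\qquad r>d/2.$$
Apply this to $f=\psi((\cdot-x)/h)$, where $\psi$ is smooth, is supported in $U(0,1)$, and has $\psi(0)=1$. The result is $1\le Ch^{-d/2}|\mathcal X\cap U(x,h)|^{1/2}$, which is (3). Implications of this kind are studied in [8]. Appendix B shows that for arbitrary compact sets (4) is false, even in the parameter range of [10].

### 2.2. A general bound and a condition on eigenfunctions

Theorem 1 follows from a bound that holds for any compact $\mathcal X$ and any $\rho_{\mathcal X}$. Define the *regularization error* and the *leverage function* by
$$\mathcal D=\min_{g\in\mathcal H_\sigma}\big\{\|g-f_\rho\|_\rho^2+\lambda\|g\|_\sigma^2\big\},\qquad \ell(x)=\sup_{0\ne f\in\mathcal H_\sigma}\frac{f(x)^2}{\|f\|_\rho^2+\lambda\|f\|_\sigma^2}.$$
Put $\mathcal N=\int\ell\,d\rho_{\mathcal X}$, and let $\mathcal N_\infty$ be the essential supremum of $\ell$ with respect to $\rho_{\mathcal X}$. These quantities are standard. The number $\mathcal N$ is the effective dimension, $\mathcal N_\infty$ is used in [17], and $1/\ell$ is the regularized Christoffel function of [16].

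**Theorem 2.** *Let $N\ge2$, $N^{-1}\le\lambda\le1$ and $L=20\log N+2$. If $n\ge5(1+\mathcal N_\infty)\log N$, then*
$$\mathbb E\big[\|\bar f_D-f_\rho\|_\rho^2\big]\le(2L+2)\mathcal D+\frac{B^2(L^2\mathcal N+40)}N.\tag{5}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator of $K_\sigma$ on $L^2_{\rho_{\mathcal X}}$, with orthonormal eigenfunctions $\phi_j$. Hu and Zhou also consider the assumption that, for some $0<s<1$, $\nu>0$ and $C_1$ independent of $\sigma$,
$$\sup_j\lambda_j^s\|\phi_j\|_\infty^2\le C_1\sigma^{-\nu}.\tag{6}$$
Under this assumption we need neither (3) nor a lower bound on the density.

**Theorem 3.** *Assume (6), and let $\rho_{\mathcal X}$ have a bounded density. Let $f_\rho,\alpha,\xi,\sigma,\lambda$ be as in Theorem 1. Then (4) holds whenever $m\le N^{1-\frac{d+\nu}{2\alpha+d}-s-\xi}$.*

This contains [10, Theorem 3], which requires $m^2\le N^{1-\frac{2d+\nu}{2\alpha+d}-s-2\xi}$. The general estimate [10, Theorem 2] has a different form from (5), and we neither use nor reprove it.

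### 2.3. Almost optimal rates for semi-supervised learning

Following [4,10], add to each $D_l$ a further $\tilde n-n$ inputs drawn independently from $\rho_{\mathcal X}$. Give these inputs the label $0$, and multiply the original labels by $\tilde n/n$. Let $\bar f_{\tilde D}$ be the output of (1) on the enlarged subsets, and put $\tilde N=m\tilde n$.

**Theorem 4.** *Assume the hypotheses of Theorem 1 or of Theorem 3, except for the restriction on $m$. Put $\theta=\frac d{2\alpha+d}$ in the first case and $\theta=\frac{d+\nu}{2\alpha+d}+s$ in the second. If $m\le\tilde NN^{-\theta-\xi}$, then (4) holds for $\bar f_{\tilde D}$.*

The hypotheses of Theorem 4 and Corollary 1 of [10] imply $m^2\le\tilde NN^{-\theta-\xi}$. Both results are therefore included, with the corollary understood as in Remark 1.

## 3. Error bounds from a bias-variance decomposition

Let $0<\lambda\le1$. As in [13,16], we equip $\mathcal H_\sigma$ with the inner product
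$$\langle f,g\rangle=\langle f,g\rangle_\rho+\lambda\langle f,g\rangle_\sigma.$$
Norms without a subscript, adjoints and operator inequalities refer to this inner product. Since $|f(x)|\le\|f\|_\sigma$, we have $\lambda\|f\|_\sigma^2\le\|f\|^2\le2\|f\|_\sigma^2$. Let $k_x$ represent evaluation at $x$, so that
$$f(x)=\langle f,k_x\rangle,\qquad\|k_x\|^2=\ell(x)\le1/\lambda.$$
Define a self-adjoint operator $A_x$ by $\langle A_xf,g\rangle=f(x)g(x)+\lambda\langle f,g\rangle_\sigma$. For $x$ drawn from $\rho_{\mathcal X}$,
$$\mathbb E[A_x]=I,\qquad\tfrac\lambda2I\le A_x\le(1+\mathcal N_\infty)I\quad\text{almost surely}.\tag{7}$$

Write $D_1=\{(x_i,y_i)\}_{i=1}^n$. Setting the derivative of the objective in (1) to zero gives
$$f_{D_1}=A^{-1}b,\qquad A=\frac1n\sum_{i=1}^nA_{x_i},\qquad b=\frac1n\sum_{i=1}^ny_ik_{x_i}.\tag{8}$$
Let $\mathbb E^*$ denote conditional expectation given all the inputs. As in [11,20], we compare $f_{D_l}$ with the noise-free estimator $f_l^*=\mathbb E^*[f_{D_l}]$. Given the inputs, the differences $f_{D_l}-f_l^*$ are independent and centered. Hence
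$$\mathbb E^*\|\bar f_D-f_\rho\|_\rho^2=\Big\|\frac1m\sum_l(f_l^*-f_\rho)\Big\|_\rho^2+\frac1{m^2}\sum_l\mathbb E^*\|f_{D_l}-f_l^*\|_\rho^2.$$
The subsets are identically distributed, so convexity gives
$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\le\mathbb E[R],\qquad R:=\|f_1^*-f_\rho\|_\rho^2+\frac1m\mathbb E^*\|f_{D_1}-f_1^*\|_\rho^2.\tag{9}$$
Since $\|A^{-1}\|\le2/\lambda$ and $\mathbb E^*\|b\|^2\le B^2/\lambda$, we always have the crude bound
$$R\le\mathbb E^*\|f_{D_1}-f_\rho\|_\rho^2\le8B^2\lambda^{-3}+2B^2\le10B^2\lambda^{-3}.\tag{10}$$

### 3.1. A probabilistic estimate

**Proposition 1.** *If $\tau>0$ and $n\ge\tau(1+\mathcal N_\infty)$, then*
$$\mathbb P\big\{\|A^{-1}\|>4\tau+2\big\}\le4\mathcal Ne^{-\tau}.$$

**Proof.** Put $M_i=\frac\tau nA_{x_i}$ and $P=(I-M_n)\cdots(I-M_1)$. By (7), $0\le M_i\le I$ and $\mathbb E[M_i]=\frac\tau nI$.

For $f\in\mathcal H_\sigma$, let $u_0=0$ and $u_i=u_{i-1}+M_i(f-u_{i-1})$. Then $u_n=f-Pf$. Writing $u=u_{i-1}$ and using $M_i^2\le M_i$, we get
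$$\|u_i\|^2-\|u\|^2\le2\langle M_i(f-u),u\rangle+\langle M_i(f-u),f-u\rangle=\langle M_if,f\rangle-\langle M_iu,u\rangle.$$
Drop the last term and sum over $i$ to obtain
$$\|f-Pf\|^2\le\tau\langle Af,f\rangle\qquad\text{for all }f\in\mathcal H_\sigma.\tag{11}$$

Next, $\mathbb E[(I-M_i)^2]\le\mathbb E[I-M_i]=(1-\frac\tau n)I$. Applying this to the independent factors of the adjoint $P^{\mathsf T}$, one at a time, gives $\mathbb E\|P^{\mathsf T}v\|^2\le e^{-\tau}\|v\|^2$ for each fixed $v$. Thus
$$Z:=\int\|P^{\mathsf T}k_x\|^2\,d\rho_{\mathcal X}(x)\qquad\text{satisfies}\qquad\mathbb E[Z]\le\mathcal Ne^{-\tau}.$$
Since $(Pf)(x)=\langle f,P^{\mathsf T}k_x\rangle$, we have $\|Pf\|_\rho^2\le Z\|f\|^2$ for all $f$. Together with (11), this yields
$$\|f\|^2\le2\|f-Pf\|_\rho^2+2\|Pf\|_\rho^2+\lambda\|f\|_\sigma^2\le(2\tau+1)\langle Af,f\rangle+2Z\|f\|^2.$$
If $Z\le\frac14$, it follows that $I\le(4\tau+2)A$. By Markov's inequality, $\mathbb P\{Z>\frac14\}\le4\mathcal Ne^{-\tau}$. □

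**Remark 2.** Estimates of this type are known, with a constant in place of $4\tau+2$, and are usually derived from an operator Bernstein inequality [6,17]. The two ingredients of our proof also have antecedents. Inequality (11) is a form of the potential argument for online gradient descent [3]. The mean square contraction is the one behind the randomized Kaczmarz method [19], and reducing a residual with fresh samples is also the idea of Gross's golfing scheme [7]. We have not seen these ingredients combined to prove Proposition 1.

In the next two subsections, $L>0$ and $\Omega=\{\|A^{-1}\|\le L\}$. This event depends only on the inputs.

### 3.2. The variance term

**Proposition 2.** $\ \mathbb E\big[\mathbf 1_\Omega\|f_{D_1}-f_1^*\|_\rho^2\big]\le L^2B^2\mathcal N/n$.

**Proof.** We have $f_{D_1}-f_1^*=A^{-1}(b-\mathbb E^*b)$, and $\|A^{-1}\|\le L$ on $\Omega$. The vector $b$ is an average of $n$ independent copies of $yk_x$, so
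$$\mathbb E\|b-\mathbb E^*b\|^2\le\mathbb E\|b-\mathbb Eb\|^2\le\frac1n\mathbb E\big[y^2\ell(x)\big]\le\frac{B^2\mathcal N}n.\qquad\square$$

### 3.3. The bias term

**Proposition 3.** $\ \mathbb E\big[\mathbf 1_\Omega\|f_1^*-f_\rho\|_\rho^2\big]\le(2L+2)\mathcal D$.

**Proof.** Let $g$ attain the minimum defining $\mathcal D$. Put $v=f_1^*-g$ and
$$\hat{\mathcal D}=\frac1n\sum_i(f_\rho-g)(x_i)^2+\lambda\|g\|_\sigma^2,$$
so that $\mathbb E[\hat{\mathcal D}]=\mathcal D$. Since $Af_1^*=\mathbb E^*b=\frac1n\sum_if_\rho(x_i)k_{x_i}$, the Cauchy–Schwarz inequality gives
$$\langle Av,v\rangle=\frac1n\sum_i(f_\rho-g)(x_i)\,v(x_i)-\lambda\langle g,v\rangle_\sigma\le\hat{\mathcal D}^{1/2}\langle Av,v\rangle^{1/2}.$$
On $\Omega$ we therefore have $\|v\|_\rho^2\le L\langle Av,v\rangle\le L\hat{\mathcal D}$, and so $\|f_1^*-f_\rho\|_\rho^2\le2L\hat{\mathcal D}+2\mathcal D$. Take expectations. □

**Proof of Theorem 2.** Apply Proposition 1 with $\tau=5\log N$, so that $L=4\tau+2$. Since $\mathcal N\le1/\lambda\le N$, we get $\mathbb P(\Omega^c)\le4N^{-4}$. By (10), $\mathbb E[\mathbf 1_{\Omega^c}R]\le40B^2/N$. By Propositions 2 and 3, $\mathbb E[\mathbf 1_\Omega R]\le(2L+2)\mathcal D+L^2B^2\mathcal N/(mn)$. Now (9) gives (5). □

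## 4. Proofs of the rates in supervised learning

### 4.1. Proof of the main theorem

It remains to estimate $\mathcal D$ and $\mathcal N_\infty$. Throughout this section, $0<\sigma\le1$ and $0<\lambda\le1$. Put $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, and consider the probability density
$$G_\sigma(\omega)=\Big(\frac{\sigma^2}{4\pi}\Big)^{d/2}e^{-\sigma^2|\omega|^2/4}.$$
By [22, Theorem 10.12], $\mathcal H_\sigma$ consists of the real continuous functions $f\in L^2(\mathbb R^d)$ for which
$$\|f\|_\sigma^2=(2\pi)^{-2d}\int\frac{|\hat f(\omega)|^2}{G_\sigma(\omega)}\,d\omega\tag{12}$$
is finite. The first estimate is well known, and we prove it by truncating frequencies (cf. [18]).

**Proposition 4.** *If $\rho_{\mathcal X}$ has a bounded density and $f_\rho$ has an extension $F\in H^\alpha(\mathbb R^d)$, then $\mathcal D\le C(\sigma^{2\alpha}+\lambda\sigma^{-d})$.*

**Proof.** Define $g$ by $\hat g=\hat F\,\mathbf 1_{\{|\omega|\le1/\sigma\}}$. By Plancherel's theorem,
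$$\|g-f_\rho\|_\rho^2\le C\int_{|\omega|>1/\sigma}|\hat F|^2\le C\sigma^{2\alpha}.$$
On the support of $\hat g$ we have $G_\sigma\ge c\sigma^d$, so (12) gives $\|g\|_\sigma^2\le C\sigma^{-d}$. □

For the second estimate, fix $r\in\mathbb N$. By Fourier inversion, the Cauchy–Schwarz inequality and (12), every derivative of order $r$ of a function $f\in\mathcal H_\sigma$ is bounded by
$$(2\pi)^{-d}\int|\omega|^r|\hat f|\le\|f\|_\sigma\Big(\int|\omega|^{2r}G_\sigma\Big)^{1/2}=C\sigma^{-r}\|f\|_\sigma.$$
Hence the Taylor polynomial $p$ of $f$ at $x$, of degree less than $r$, satisfies
$$|f-p|\le C(h/\sigma)^r\|f\|_\sigma\qquad\text{on }U(x,h).\tag{13}$$
Local comparison with polynomials is a standard tool in scattered data approximation [15,22]. Hou and Li [9] use local polynomial bounds for Gaussian kernel regression on a single machine, with Hölder targets.

**Proposition 5.** *If (3) holds and $\rho_{\mathcal X}$ has a density bounded below on $\mathcal X$ by a positive constant, then $\mathcal N\le\mathcal N_\infty\le C\sigma^{-d}\lambda^{-\varepsilon}$ for each fixed $\varepsilon>0$.*

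**Proof.** Choose $r\ge d/(2\varepsilon)$ and put $h=\sigma\lambda^{1/(2r)}\le1$, so that $(h/\sigma)^{2r}=\lambda$. Let $x$ satisfy (3), and put $E=\mathcal X\cap U(x,h)$. For $f$ and $p$ as above, Lemma 1 in Appendix A and (13) give
$$f(x)^2=p(x)^2\le Ch^{-d}\int_Ep^2\le Ch^{-d}\int_Ef^2+C\lambda\|f\|_\sigma^2\le Ch^{-d}\|f\|^2.$$
Thus $\ell(x)\le Ch^{-d}\le C\sigma^{-d}\lambda^{-\varepsilon}$. □

**Proof of Theorem 1.** Put $\theta=\frac d{2\alpha+d}$. Propositions 4 and 5, with $\varepsilon=\xi/2$, give
$$\mathcal D\le CN^{-\frac{2\alpha}{2\alpha+d}},\qquad\frac{\mathcal N}N\le CN^{-\frac{2\alpha}{2\alpha+d}+\frac\xi2},\qquad\mathcal N_\infty\le CN^{\theta+\frac\xi2}.\tag{14}$$
The restriction on $m$ says that $n\ge N^{\theta+\xi}$. So Theorem 2 applies for all $N\ge N_0$, where $N_0$ does not depend on $m$. Since $L^2\le CN^{\xi/2}$, it gives (4). For $N<N_0$, (9) and (10) give (4) after enlarging $C$. □

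### 4.2. Proof under the condition on eigenfunctions

**Proof of Theorem 3.** It suffices to establish (14) with $\theta=\frac{d+\nu}{2\alpha+d}+s$, since the preceding proof then applies.

Extend $\phi_j$ to $\mathbb R^d$ by $\phi_j=\lambda_j^{-1}\int\phi_j(u)K_\sigma(u,\cdot)\,d\rho_{\mathcal X}(u)$. Then $\langle f,\phi_j\rangle=(1+\lambda/\lambda_j)\langle f,\phi_j\rangle_\rho$ for $f\in\mathcal H_\sigma$. So the $\phi_j$ are orthogonal, and $\|\phi_j\|^2=1+\lambda/\lambda_j$. Their orthogonal complement is the null space of the embedding $\mathcal H_\sigma\to L^2_{\rho_{\mathcal X}}$, which consists of the functions vanishing on the support of $\rho_{\mathcal X}$. For $x$ in this support, Parseval's identity for $k_x$ gives
$$\ell(x)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\,\phi_j(x)^2.$$
With $S_t=\sum_j\lambda_j^{1-t}/(\lambda_j+\lambda)$, it follows that $\mathcal N=S_0$ and, by (6), that $\mathcal N_\infty\le C_1\sigma^{-\nu}S_s$.

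We bound the eigenvalues by piecewise polynomial approximation, as in [1]. For $0<h\le1$, cover $\mathcal X$ by at most $Ch^{-d}$ disjoint cubes of side $h$, and replace $f$ on each cube by a Taylor polynomial. By (13), the embedding $\mathcal H_\sigma\to L^2_{\rho_{\mathcal X}}$, with the norm $\|\cdot\|_\sigma$ on its domain, is within $C(h/\sigma)^r$ of an operator of rank at most $Ch^{-d}$. Its singular values are $\sqrt{\lambda_j}$. Taking $h$ to be a suitable multiple of $j^{-1/d}$, we obtain
$$\lambda_j\le C(j\sigma^d)^{-2r/d}.$$
For the bounded range of $j$ in which this $h$ exceeds $1$, the same estimate follows from $\lambda_j\le1$.

Fix $t\in\{0,s\}$ and $\varepsilon>0$. Choose $r$ so that $a:=2r(1-t)/d\ge\max\{2,1/\varepsilon\}$, and put $J=\lceil\sigma^{-d}\lambda^{-\varepsilon}\rceil$. Each term of $S_t$ is at most $\lambda^{-t}$, and $(J\sigma^d)^{-a}\le\lambda$. Therefore
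$$S_t\le J\lambda^{-t}+\frac C\lambda\sum_{j>J}(j\sigma^d)^{-a}\le J\lambda^{-t}+\frac{CJ}\lambda(J\sigma^d)^{-a}\le C\sigma^{-d}\lambda^{-t-\varepsilon}.$$
With $\varepsilon=\xi/2$, this and Proposition 4 give (14). □

## 5. Proof of the rates in semi-supervised learning

**Proof of Theorem 4.** Let $x_1,\dots,x_{\tilde n}$ be the inputs of the first enlarged subset, with the first $n$ labeled. The local estimator is again $A^{-1}b$, where now
$$A=\frac1{\tilde n}\sum_{i=1}^{\tilde n}A_{x_i},\qquad b=\frac1n\sum_{i=1}^ny_ik_{x_i}.$$
Let $\mathbb E^*$ denote conditional expectation given the empirical measure of the inputs in each subset. In other words, we reveal the inputs but not which of them are labeled. This determines $A$, and the subsets remain conditionally independent. By exchangeability of the inputs,
$$\mathbb E^*b=\frac1{\tilde n}\sum_{i=1}^{\tilde n}f_\rho(x_i)k_{x_i}.$$
Consequently, Propositions 1 and 3 hold with $\tilde n$ in place of $n$. The proofs of (9), (10) and Proposition 2 are unchanged, since $b$ is the same vector as in (8). So (5) holds for $\bar f_{\tilde D}$ as soon as $\tilde n\ge5(1+\mathcal N_\infty)\log N$. By hypothesis $\tilde n\ge N^{\theta+\xi}$, and we conclude from (14) as in the proof of Theorem 1. □

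## Appendix A. A lemma on polynomials

The following is a weak form of the Remez inequality of Brudnyi and Ganzburg [2].

**Lemma 1.** *For $r\in\mathbb N$ and $c_0>0$, there is a constant $C=C(r,d,c_0)$ such that*
$$p(x)^2\le Ch^{-d}\int_Ep^2$$
*for every polynomial $p$ of degree less than $r$ and every measurable $E\subset U(x,h)$ with $|E|\ge c_0h^d$.*

**Proof.** By translation and scaling, we may assume that the ball is $U=U(0,1)$. If the claim fails, there are polynomials $p_j$ of degree less than $r$ and sets $E_j\subset U$ with $\max_U|p_j|=1$, $|E_j|\ge c_0$ and $\int_{E_j}p_j^2\to0$. Along a subsequence, $p_j$ converges uniformly on $U$ to a polynomial $p\ne0$. The zero set of $p$ has measure zero, so $|U\cap\{|p|\le2\delta\}|\le c_0/2$ for some $\delta>0$. Then $\int_{E_j}p_j^2\ge\delta^2c_0/2$ for large $j$ in the subsequence, a contradiction. □

## Appendix B. The measure density condition cannot be omitted

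This appendix is not used in the proofs above.

**Proposition 6.** *There is a compact set $\mathcal X\subset\mathbb R$ of positive measure with the following property. Let $x$ be uniform on $\mathcal X$ and let $y$ be an independent random sign, so that $f_\rho=0$. Then, for infinitely many $N$, the choices $\sigma=N^{-1/9}$, $\lambda=N^{-1}$ and $m=N^{2/9}$ give*
$$\mathbb E\big[\|\bar f_D-f_\rho\|_\rho^2\big]\ge cN^{-7/9}.$$

For $d=1$, $\alpha=4$ and $\xi=1/18$, these choices satisfy $m\le N^{\frac{\alpha-d}{2\alpha+d}-\xi}$. The bound (4) would then be $CN^{-5/6}$, which is of smaller order than $N^{-7/9}$.

**Proof.** For $q\in\{4^j:j\ge2\}$, define three intervals
$$I_q=[q^{-1/2},\,q^{-1/2}+q^{-7}],\qquad I_q'=I_q+q^{-2},\qquad I_q''=I_q+q^{-1}.$$
Let $\mathcal X$ consist of $0$ and all these intervals, and put $\kappa=1/|\mathcal X|$. The intervals with index $q$ lie in $[q^{-1/2},\frac32q^{-1/2}]$, so their distance from the rest of $\mathcal X$ is at least $\frac14q^{-1/2}$.

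Take $N=q^9$ with $q$ large. Then $\sigma=q^{-1}$, $m=q^2$, $n=q^7$ and $n\lambda=q^{-2}$. Consider the event that $D_1$ has exactly one input in $I_q$, exactly one in $I_q'$, and none in $I_q''$. Its probability is
$$n(n-1)(\kappa/n)^2(1-3\kappa/n)^{n-2}\longrightarrow\kappa^2e^{-3\kappa}>0.$$
On this event, call the two inputs $x_1\in I_q$ and $x_2\in I_q'$, and fix $x\in I_q''$. We have $f_{D_1}(x)=\sum_iw_iy_i$, where
$$Qw=\big(K_\sigma(x,x_i)\big)_{i=1}^n,\qquad Q=\big(K_\sigma(x_i,x_j)\big)_{i,j=1}^n+q^{-2}I.$$

Let $v=(-1,1,0,\dots,0)$. The first two entries of $Qv$ have absolute value $1-K_\sigma(x_1,x_2)+q^{-2}\le Cq^{-2}$. The others have absolute value at most $e^{-q/16}$. So the Euclidean norm of $Qv$ satisfies $|Qv|\le Cq^{-2}$.

On the other hand, $q(x-x_1)=1+O(q^{-6})$ and $q(x-x_2)=1-q^{-1}+O(q^{-6})$. Hence
$$(Qv)\cdot w=K_\sigma(x,x_2)-K_\sigma(x,x_1)\ge c/q.$$
It follows that $\mathbb E^*[f_{D_1}(x)^2]=|w|^2\ge cq^2$. Integrating over $I_q''$ and over the event gives $\mathbb E\|f_{D_1}\|_\rho^2\ge cq^{-5}$. The local estimators are independent and have mean zero, so
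$$\mathbb E\|\bar f_D\|_\rho^2=\frac1m\mathbb E\|f_{D_1}\|_\rho^2\ge cq^{-7}=cN^{-7/9}.\qquad\square$$
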